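\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\cO}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{{\rm reg}}
\newcommand{\barreg}{\overline{\rm reg}}
\newcommand{\negap}{{\rm NEGap}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\tw}{\widetilde{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{Policy Optimization for Markov Games:\\ A Simpler Proof by Telescoping the Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two main theorems of Zhang, Liu, Wang, Xiong, Li and Bai (2022) on two-player zero-sum Markov games. One reduces the Nash equilibrium gap to per-state regrets. The other is an $\tO(T^{-5/6})$ rate for Optimistic Follow-The-Regularized-Leader (OFTRL) with smooth value updates. Our main observation is that the two players at a state move by comparable amounts, because the difference between their movements is, to leading order, the increment of a bounded payoff. This bounds each player's regret one state at a time, with no reference to equilibria or to value estimation errors. The argument also gives more: for horizon $H$ and action sets of sizes $A$ and $B$, the algorithm reaches gap $\cO(H^4\log(AB)/T)$, a factor $H$ below the bound of Yang and Ma (2023).
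\end{abstract}

\section{Introduction}

A natural way to solve a zero-sum Markov game is to run a no-regret algorithm for both players at every state, while slowly updating the value estimates that define each state's matrix game. \citet{zhang2022policy} proved two main results about this scheme. Their Theorem~2 shows that small per-state regrets make the state-wise average policy an approximate Nash equilibrium (NE). Their Theorem~3 bounds these regrets for Optimistic Follow-The-Regularized-Leader (OFTRL) and deduces an $\tO(T^{-5/6})$ rate. \citet{yang2023} later improved the rate to $\cO(T^{-1})$.

The hard step is that the reduction needs the regret of \emph{each} player, whereas the usual analysis of optimism controls their \emph{sum}. In a fixed matrix game one passes from the sum to the individual regrets by comparing with an equilibrium. In a Markov game the matrices drift, and so do their equilibria.

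We show that no such comparison is needed. Our contributions are the following.
\begin{itemize}
\item We prove the reduction from a single chain of inequalities (Section~\ref{sec:framework}). This condenses the original argument and removes a factor $\log T$.
\item We bound each player's regret under OFTRL by a new argument, which applies to any slowly drifting zero-sum matrix game (Section~\ref{sec:oftrl}). It gives Theorem~3 of \citep{zhang2022policy} over its whole range of step sizes, and an $\cO(H^4\log(AB)/T)$ rate for the same algorithm.
\end{itemize}
The only result we use without proof is Pinsker's inequality.

\subsection{Related work}

\paragraph{OFTRL in zero-sum Markov games}
Both earlier proofs start from a general regret bound for OFTRL of the ``RVU'' type \citep{rakhlin2013,syrgkanis2015}, which is proved by induction on an auxiliary sequence of iterates \citep[Lemmas B.3 and B.5]{zhang2022policy}. \citet{zhang2022policy} add a stability lemma adapted from \citet{chen2020} and a second-order estimate of the drift, and then trade off the resulting terms. The closest work to ours is that of \citet{yang2023}. They bound the sum of the regrets from below by the value estimation error, deduce a bound on the path lengths, and substitute it back into the individual regrets. Regrets and estimation errors then depend on each other, and they solve the resulting recursion for $\eta\le 1/(8H^2)$. Our proof has no auxiliary iterates, no bound on the path lengths, and no such feedback.

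\paragraph{Optimistic algorithms in matrix games}
The bounds for time-varying zero-sum games in \citep{mzhang2022,anagnostides2023} involve the variation of the equilibria or the distance to a fixed matrix. Ours assumes only that consecutive matrices are close. Several of its ingredients have precedents. The negative movement term in \eqref{eq:regret} is the mechanism of \citep{rakhlin2013,syrgkanis2015}. Relation \eqref{eq:Jx} can be viewed as a signed version of \citep[Lemma 3.2]{chen2020}. Divergences between multiplicatively close iterates are compared in \citep{daskalakis2021}. In potential games, telescoping the potential controls the sum of the players' movements \citep{anagnostides2022,anagnostides2023}. The step that we have not found elsewhere is to telescope a zero-sum payoff, which controls the \emph{difference} of the movements, and to deduce individual regret bounds from this.

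\paragraph{General-sum games}
Constant regret for optimistic Hedge in fixed general-sum games was shown recently, with step sizes that depend on the number of actions \citep{ha2026,dagan2026}. For general-sum Markov games, other algorithms reach correlated or coarse correlated equilibria at rate $\tO(T^{-1})$ \citep{cai2024,mao2024}. We do not treat the general-sum extension in \citep{zhang2022policy}.

\section{Preliminaries}

A two-player zero-sum Markov game has a horizon $H$, a finite state set $\cS$, an initial state $s_1$, action sets $\cA,\cB$ of sizes $A,B$, transitions $\P_h(\cdot|s,a,b)$, and rewards $r_h(s,a,b)\in[0,1]$ paid by the min-player to the max-player. We assume $\max\{A,B\}\ge2$ and set $L:=\log\max\{A,B\}$.

\paragraph{Policies \& Nash equilibrium}
Let $V_1^{\mu,\nu}(s_1)$ be the expected total reward under policies $(\mu,\nu)$. The quality of a pair of Markov policies is measured by
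\[
\negap(\mu,\nu):=\sup_{\mu'}V_1^{\mu',\nu}(s_1)-\inf_{\nu'}V_1^{\mu,\nu'}(s_1)\le H.
\]

\paragraph{Additional notation}
We write $[\P_hV](s,a,b):=\sum_{s'}\P_h(s'|s,a,b)V(s')$. At each state $s$ we view $Q_h(s,\cdot,\cdot)$ as a matrix and $\mu_h(\cdot|s),\nu_h(\cdot|s)$ as vectors, which defines $[Q_h\nu_h](s,a)$, $[Q_h^\top\mu_h](s,b)$ and $[\mu_h^\top Q_h\nu_h](s)$. The norm $\|\cdot\|_\infty$ is entrywise. The Nash values are given by $V^\star_{H+1}=0$ and
\[
Q_h^\star=r_h+\P_hV^\star_{h+1},\qquad V_h^\star(s)=\max_{x\in\Delta_\cA}\min_{y\in\Delta_\cB}x^\top Q_h^\star(s,\cdot,\cdot)\,y .
\]
The letter $C$ and the notation $\cO(\cdot)$ refer to absolute constants, which we do not optimize.

\section{The algorithm framework}
\label{sec:framework}

The framework of \citep{zhang2022policy} takes rates $\beta_t\in[0,1]$ with $\beta_1=1$. Set $Q_h^0\equiv H-h+1$ and $Q_{H+1}^t\equiv0$. In iteration $t\ge1$, for $h=H,\dots,1$, a matrix game algorithm chooses $\mu_h^t(\cdot|s)$ and $\nu_h^t(\cdot|s)$ at every state, and then
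\begin{equation}\label{eq:Q}
Q_h^t=(1-\beta_t)Q_h^{t-1}+\beta_t\big(r_h+\P_h[(\mu_{h+1}^t)^\top Q_{h+1}^t\nu_{h+1}^t]\big).
\end{equation}
By induction, $0\le Q_h^t\le H-h+1$. The weights $\beta_t^i:=\beta_i\prod_{j=i+1}^t(1-\beta_j)$ sum to one over $i\in[t]$. They define the state-wise average policies
\[
\hmu_h^t:=\sum_{i=1}^t\beta_t^i\mu_h^i,\qquad \hnu_h^t:=\sum_{i=1}^t\beta_t^i\nu_h^i,
\]
and the output is $(\hmu^T,\hnu^T)$.

\subsection{Theoretical guarantee}

Let $V_h^t(s):=\sum_{i=1}^t\beta_t^i[(\mu_h^i)^\top Q_h^i\nu_h^i](s)$ be the average payoff at a state. The largest per-state weighted regret of either player is
\[
\reg_h^t:=\max_{s}\max\Big\{\max_a\sum_{i=1}^t\beta_t^i[Q_h^i\nu_h^i](s,a)-V_h^t(s),\ \ V_h^t(s)-\min_b\sum_{i=1}^t\beta_t^i[(Q_h^i)^\top\mu_h^i](s,b)\Big\}.
\]

\begin{theorem}[Guarantee of the framework]\label{thm:framework}
Let $\reg_h^t\le\barreg_h^t$ for all $(h,t)\in[H]\times[T]$, with $\barreg_h^t$ non-increasing in $t$. Put $c_\beta:=\sup_{j\ge1}\sum_{t\ge j}\beta_t^j\ge1$. Then $\max_h\barreg_h^t\ge0$ for all $t\in[T]$, and
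\[
\negap(\hmu^T,\hnu^T)\le 4H^2c_\beta^{H-1}\cdot\frac1T\sum_{t=1}^T\max_h\barreg_h^t .
\]
For $\beta_t=\alpha_t:=(H+1)/(H+t)$ we have $c_\beta=1+1/H$, and for $\beta_t\equiv1$ we have $c_\beta=1$.
\end{theorem}

This implies Theorem~2 of \citep{zhang2022policy}, which has the same hypotheses and, for $T\ge2$, the bound
\[
C\Big[H\max_h\barreg_h^T+H^2c_\beta^H\log T\cdot\frac1T\sum_{t=1}^T\max_h\barreg_h^t\Big].
\]

\paragraph{Proof overview}
In the matrix game $Q_h^\star(s,\cdot,\cdot)$, the best-response values against $\hmu_h^t$ and $\hnu_h^t$ enclose $V_h^\star(s)$. We enclose both in a short interval around $V_h^t(s)$. This bounds the estimation error and the duality gap together, so the separate convolution estimate of \citep{zhang2022policy} is not needed. The recursion for the width of the interval is theirs, and the way of summing it goes back to \citet{jin2018}. See Appendix~\ref{app:framework}.

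\section{Convergence rate of optimistic FTRL}
\label{sec:oftrl}

Now take $\beta_t=\alpha_t$, write $\alpha_t^i$ for $\beta_t^i$, and let $w_t:=\alpha_t^t/\alpha_t^1$ and $w_0:=0$. The OFTRL update with step size $\eta>0$ is
\begin{equation}\label{eq:oftrl}
\begin{aligned}
\mu_h^t(a|s)&\propto_a\exp\Big(\frac{\eta}{w_t}\Big[\sum_{i=1}^{t-1}w_i[Q_h^i\nu_h^i](s,a)+\tw_t[Q_h^{t-1}\nu_h^{t-1}](s,a)\Big]\Big),\\
\nu_h^t(b|s)&\propto_b\exp\Big(-\frac{\eta}{w_t}\Big[\sum_{i=1}^{t-1}w_i[(Q_h^i)^\top\mu_h^i](s,b)+\tw_t[(Q_h^{t-1})^\top\mu_h^{t-1}](s,b)\Big]\Big).
\end{aligned}
\end{equation}
We allow any prediction weights $\tw_t\in[w_{t-1},w_t]$. This covers both \citep{zhang2022policy}, where $\tw_t=w_{t-1}$, and \citep{yang2023}, where $\tw_t=w_t$. The policies $\mu^0,\nu^0$ are arbitrary and have no effect, since $Q_h^0$ is constant.

\begin{theorem}[Convergence of OFTRL]\label{thm:oftrl}
Run the framework with $\beta_t=\alpha_t$ and the update \eqref{eq:oftrl}.
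\begin{enumerate}
\item[(a)] If $\eta\le1/(8H)$, then for all $h\in[H]$ and $t,T\ge1$,
\[
\reg_h^t\le\frac{CHL}{\eta t},\qquad \negap(\hmu^T,\hnu^T)\le\frac{CH^3L}{\eta T}.
\]
\item[(b)] For every $\eta\le1/H$, both bounds hold with $C\eta^5H^6$ added to the right-hand side.
\end{enumerate}
\end{theorem}

Part (b) contains both claims of \citep[Theorem 3]{zhang2022policy}. The first is $\reg_h^t\le C[H^2L/(\eta t)+\eta^5H^6]$ for all $\eta\le1/H$. The second is a gap of ${\rm poly}(H,L,\log T)\cdot T^{-5/6}$, obtained there with $\eta=\min\{(L\log T/(H^4T))^{1/6},1/H\}$. For this step size and $T\ge2$, part (b) gives
\[
\negap(\hmu^T,\hnu^T)=\cO\big(H^{11/3}(L\log T)^{5/6}\,T^{-5/6}+H^4L/T\big),
\]
against $\cO(H^{14/3}L^{5/6}(\log T)^{11/6}T^{-5/6}+H^5L(\log T)^2/T)$ in their Appendix~E.

The better choice is $\eta=1/(8H)$, for which the gap is $\cO(H^4L/T)$. For comparison, \citet{yang2023} obtain $\cO(H^5L/T)$, and \citet{zhang2022policy} obtain $\cO(H^4L(\log T)^2/T)$ for a modified algorithm with two value estimates.

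\paragraph{Proof overview}
The idea is easiest to see in continuous time, which we use only as motivation. If $x$ and $y$ follow exponential weights in a fixed zero-sum game $G$, then
\[
\frac{d}{dt}\,x^\top Gy={\rm Var}_x(Gy)-{\rm Var}_y(G^\top x).
\]
This is a two-population form of Fisher's fundamental theorem of natural selection (see \citep{hofbauer1998}). Each variance is the squared speed of one player in the Fisher metric. Since the payoff is bounded, the two players' total movements are nearly equal, however large they may be. The regret of an optimistic player grows with a small multiple of the opponent's movement and shrinks with her own, so the two effects cancel in her favor. A drift in $G$ only adds its total variation to the balance. Appendix~\ref{app:oftrl} carries this out in discrete time.

\section{Conclusion}

Telescoping the payoff separates the regret analysis of OFTRL from the analysis of the value estimates. This simplifies the proof of fast convergence and allows step sizes of order $1/H$. We do not know whether the resulting factor $H^4$ is tight. It would also be interesting to extend the argument beyond the entropy regularizer, on which Lemma~\ref{lem:kl} depends.

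\appendix

\section{Technical tools}

\subsection{Properties of the weights}

The weights have the closed form $w_t=\binom{H+t-1}{H}$, with partial sums $W_t:=\sum_{i=1}^tw_i=\binom{H+t}{H+1}$. Indeed, these binomials satisfy $w_t/W_t=\alpha_t$, hence $1-\alpha_t=W_{t-1}/W_t$ and $\alpha_t^i=w_i/W_t$, and $w_1=1$. From $w_{t+1}/w_t=(H+t)/t$ we read off, for $t\ge1$,
\begin{equation}\label{eq:weights}
w_{t+1}-w_t=\frac{Hw_t}{t},\qquad \frac{w_{t+1}}{W_t}=\frac{H+1}{t},\qquad \frac1{w_t}-\frac1{w_{t+1}}=\frac{H}{(H+1)W_t}.
\end{equation}

\subsection{Properties of the KL divergence}

Pinsker's inequality states that $\KL(p\|q)\ge\frac12\|p-q\|_1^2$ for probability vectors $p,q$. We also need that $\KL$ is roughly symmetric on nearby distributions.

\begin{lemma}\label{lem:kl}
If $p,q$ are probability vectors with $q(a)=p(a)e^{z_a}$ and $|z_a|\le\frac12$ for all $a$, then $\KL(p\|q)\le2\,\KL(q\|p)$.
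\end{lemma}
\begin{proof}
Since $\sum_ap(a)(e^{z_a}-1)=0$, we have $2\,\KL(q\|p)-\KL(p\|q)=\sum_ap(a)\varphi(z_a)$, where $\varphi(z):=2ze^z+z-3(e^z-1)$. Now $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=(2z+1)e^z$, so $\varphi\ge0$ on $[-\frac12,\frac12]$.
\end{proof}

\section{Proofs for Section~\ref{sec:framework}}
\label{app:framework}

\begin{lemma}[From regrets to the NE gap]\label{lem:sandwich}
Let $\reg_h^t\le\rho_t$ for all $(h,t)\in[H]\times[T]$. Define $\Delta_{H+1}^t:=0$ and $\Delta_h^t:=\rho_t+\sum_{i=1}^t\beta_t^i\Delta_{h+1}^i$. Then every $\Delta_h^t$ is nonnegative, and $\negap(\hmu^T,\hnu^T)\le4\sum_{h=1}^H\Delta_h^T$.
\end{lemma}
\begin{proof}
We show by backward induction on $h$ that, for all $s$ and $t\in[T]$,
\begin{equation}\label{eq:sandwich}
V_h^t(s)-\Delta_h^t\ \le\ \min_b[(Q_h^\star)^\top\hmu_h^t](s,b)\ \le\ V_h^\star(s)\ \le\ \max_a[Q_h^\star\hnu_h^t](s,a)\ \le\ V_h^t(s)+\Delta_h^t .
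\end{equation}
The two inner inequalities follow from the definition of $V_h^\star$. Unrolling \eqref{eq:Q} gives $Q_h^i=r_h+\P_hV_{h+1}^i$ for $i\ge1$. Hence $\|Q_h^i-Q_h^\star\|_\infty\le\Delta_{h+1}^i$, trivially if $h=H$ and by \eqref{eq:sandwich} at $h+1$ otherwise. So for every $a$,
\[
[Q_h^\star\hnu_h^t](s,a)\le\sum_{i=1}^t\beta_t^i\big([Q_h^i\nu_h^i](s,a)+\Delta_{h+1}^i\big)\le V_h^t(s)+\Delta_h^t .
\]
The leftmost inequality is symmetric. This proves \eqref{eq:sandwich}, which forces $\Delta_h^t\ge0$.

If any policy $\mu$ plays against $\hnu^T$, then \eqref{eq:sandwich} gives
\[
\E\big[r_h(s_h,a_h,b_h)+V_{h+1}^\star(s_{h+1})-V_h^\star(s_h)\big]=\E\big[[Q_h^\star\hnu_h^T](s_h,a_h)-V_h^\star(s_h)\big]\le2\Delta_h^T .
\]
Summing over $h$ yields $V_1^{\mu,\hnu^T}(s_1)-V_1^\star(s_1)\le2\sum_h\Delta_h^T$. Adding the symmetric bound for $\hmu^T$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
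Apply Lemma~\ref{lem:sandwich} with $\rho_t=\max_h\barreg_h^t$, so that $\rho_t=\Delta_H^t\ge0$. Running averages of a non-increasing sequence are non-increasing, since each step mixes the previous average with a term no larger than it. By backward induction, each $\Delta_h^t$ is therefore non-increasing in $t$, and
\[
T\Delta_h^T\le\sum_{t=1}^T\Delta_h^t\le\sum_{t=1}^T\rho_t+c_\beta\sum_{t=1}^T\Delta_{h+1}^t\le\dots\le Hc_\beta^{H-1}\sum_{t=1}^T\rho_t .
\]
Summing over $h$ gives the bound. If $\beta_t\equiv1$, then $\beta_t^j=0$ for $t>j$, so $c_\beta=1$. If $\beta_t=\alpha_t$, then $\sum_{t\ge j}w_j/W_t$ telescopes to $1+1/H$ by the last identity in \eqref{eq:weights}.
\end{proof}

\section{Proof of Theorem~\ref{thm:oftrl}}
\label{app:oftrl}

\subsection{Bounding per-state regret}

\begin{lemma}[OFTRL in a drifting matrix game]\label{lem:matrix}
Let $G_0,\dots,G_T\in[0,\frac18]^{A\times B}$ satisfy $\|G_t-G_{t-1}\|_\infty\le\alpha_t$. Let $x_0\in\Delta_\cA$ and $y_0\in\Delta_\cB$ be arbitrary. For $1\le t\le T+1$, let
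\[
x_t(a)\propto_a e^{\theta_t(a)},\qquad \theta_t:=\frac1{w_t}\Big(\sum_{i=1}^{t-1}w_iu_i+\tw_tu_{t-1}\Big),\qquad u_i:=G_iy_i,
\]
and define $y_t$ in the same way with $-G_i^\top x_i$ in place of $u_i$. Then
\[
R:=\max_a\sum_{t=1}^Tw_tu_t(a)-\sum_{t=1}^Tw_t\ip{x_t}{u_t}\le CLw_{T+1},
\]
and the same bound holds for the second player.
\end{lemma}

\begin{proof}
Replacing $G_t$ by $\frac18\mathbf{1}\mathbf{1}^\top-G_t^\top$ exchanges the two players, because adding a constant to all payoffs changes neither iterates nor regrets. So it suffices to bound $R$.

Unmarked sums run over $t=1,\dots,T$. We write $p\lesssim q$ if $p\le q+\cO(Lw_{T+1})$, and $p\approx q$ if $p\lesssim q\lesssim p$. Note that these symbols hide only an \emph{additive} error. Two kinds of terms are negligible in this sense:
\begin{equation}\label{eq:free}
\sum w_t(a_t-a_{t-1})\approx0\quad\text{if }a_0,\dots,a_T=\cO(1),\qquad\qquad \sum w_t\|G_t-G_{t-1}\|_\infty\approx0 .
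\end{equation}
The first sum equals $w_Ta_T-\sum(w_t-w_{t-1})a_{t-1}$, and the weights are increasing. For the second, $w_t\alpha_t\le2Hw_t/t=2(w_{t+1}-w_t)$ by \eqref{eq:weights}.

Write $\dot x_t:=x_{t+1}-x_t$ and $\dot y_t:=y_{t+1}-y_t$. We measure the first player's movement by
\[
J_x:=K+K',\qquad K:=\sum w_t\KL(x_{t+1}\|x_t),\qquad K':=\sum w_t\KL(x_t\|x_{t+1}),
\]
and define $J_y$ likewise.

\emph{Step 1: consecutive iterates are close.} By \eqref{eq:weights},
\[
\theta_{t+1}-\theta_t=\frac{w_t+\tw_{t+1}}{w_{t+1}}\,u_t-\Big(\frac{\tw_t}{w_t}\,u_{t-1}+\frac{H}{(H+1)W_t}\sum_{i=1}^{t-1}w_iu_i\Big)
\]
is a difference of two vectors in $[0,\frac14]^A$. Hence $|\log(x_{t+1}(a)/x_t(a))|\le\frac12$ for all $a$, and Lemma~\ref{lem:kl} gives $K\ge J_x/3$.

\emph{Step 2: one player's regret and movement.} Let $m_t:=w_t\log\sum_ae^{\theta_t(a)}$. Then $m_1\approx0$ and $m_{T+1}\approx U:=\max_a\sum w_tu_t(a)$. For every $x\in\Delta_\cA$, with entropy ${\rm Ent}(x)\in[0,L]$, the definition of $x_t$ gives
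\[
F_t(x):=w_t\big(\ip{x}{\theta_t}+{\rm Ent}(x)\big)=m_t-w_t\KL(x\|x_t).
\]
Since $\tw_t,\tw_{t+1}\in[w_{t-1},w_{t+1}]$, the definition of $\theta_t$ gives
\[
F_{t+1}(x)-F_t(x)=w_t\ip{x}{2u_t-u_{t-1}}+\cO\big(L(w_{t+1}-w_{t-1})\big).
\]
Sum this over $t$, once with $x=x_{t+1}$ and once with $x=x_t$:
\begin{equation}\label{eq:two}
U+K\approx\sum w_t\ip{x_{t+1}}{2u_t-u_{t-1}},\qquad U-K'\approx\sum w_t\ip{x_t}{2u_t-u_{t-1}} .
\end{equation}
In the second relation we replaced the coefficient $w_{t+1}$ of $\KL(x_t\|x_{t+1})\le\frac12$ by $w_t$, at total cost at most $w_{T+1}/2$.

With $a_t:=\ip{x_{t+1}}{u_t}$, we have the identities
\begin{align*}
\ip{x_{t+1}}{2u_t-u_{t-1}}-\ip{x_t}{u_t}&=\ip{\dot x_t}{u_t-u_{t-1}}+a_t-a_{t-1},\\
u_t-u_{t-1}&=G_t\dot y_{t-1}+(G_t-G_{t-1})y_{t-1}.
\end{align*}
So the first relation in \eqref{eq:two}, together with \eqref{eq:free} and Step~1, gives
\begin{equation}\label{eq:regret}
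R\lesssim\sum w_t\,\dot x_t^\top G_t\dot y_{t-1}-\tfrac13J_x .
\end{equation}
Subtracting the two relations in \eqref{eq:two}, and then exchanging the players, gives
\begin{equation}\label{eq:Jx}
J_x\approx\sum w_t\,\dot x_t^\top G_t(y_t+\dot y_{t-1}),\qquad J_y\approx-\sum w_t\,(x_t+\dot x_{t-1})^\top G_t\dot y_t .
\end{equation}

\emph{Step 3: the payoff telescopes.} By \eqref{eq:free} with $a_t=x_{t+1}^\top G_ty_{t+1}$,
\[
0\approx\sum w_t\big(x_{t+1}^\top G_ty_{t+1}-x_t^\top G_ty_t\big)=\sum w_t\big(\dot x_t^\top G_ty_t+x_t^\top G_t\dot y_t+\dot x_t^\top G_t\dot y_t\big).
\]
This cancels the first-order terms of $J_x-J_y$ in \eqref{eq:Jx} and leaves
\begin{equation}\label{eq:balance}
J_x-J_y\approx\sum w_t\,\dot x_t^\top G_t\dot y_{t-1}+\sum w_t\,\dot x_{t-1}^\top G_t\dot y_t-\sum w_t\,\dot x_t^\top G_t\dot y_t .
\end{equation}
For any $i,j$ we have $|\dot x_i^\top G_t\dot y_j|\le\frac1{16}(\|\dot x_i\|_1^2+\|\dot y_j\|_1^2)$. By \eqref{eq:free} and Pinsker's inequality, $\sum w_t\|\dot x_{t-1}\|_1^2\approx\sum w_t\|\dot x_t\|_1^2\le J_x$, and likewise for $y$. So each sum in \eqref{eq:regret} and \eqref{eq:balance} has absolute value $\lesssim\frac1{16}(J_x+J_y)$.

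Now \eqref{eq:balance} gives $J_y-J_x\lesssim\frac3{16}(J_x+J_y)$, hence $J_y\lesssim2J_x$. Then \eqref{eq:regret} gives
\[
R\lesssim\tfrac1{16}(J_x+J_y)-\tfrac13J_x\lesssim\big(\tfrac3{16}-\tfrac13\big)J_x\le0 .\qedhere
\]
\end{proof}

\subsection{Performance of the output policy}

\begin{proof}[Proof of Theorem~\ref{thm:oftrl}]
(a) Fix $(h,s)$ and put $G_i:=\eta Q_h^i(s,\cdot,\cdot)$. Its entries lie in $[0,\frac18]$, and $\|G_i-G_{i-1}\|_\infty\le\eta H\alpha_i\le\alpha_i$ by \eqref{eq:Q}. The iterates \eqref{eq:oftrl} are those of Lemma~\ref{lem:matrix}. Applying it with horizon $t$, and using $\alpha_t^i=w_i/W_t$ and \eqref{eq:weights}, we get
\[
\reg_h^t\le\frac{CLw_{t+1}}{\eta W_t}=\frac\kappa t,\qquad\text{where }\kappa:=\frac{C(H+1)L}{\eta}.
\]
Theorem~\ref{thm:framework} would now bound the gap up to a factor $\log T$. To avoid this factor we use an inequality of \citet[Lemma 4]{yang2023}, which is immediate from \eqref{eq:weights}:
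\[
\sum_{i=1}^t\frac{\alpha_t^i}{i}=\sum_{i=1}^t\frac{w_{i+1}-w_i}{HW_t}\le\Big(1+\frac1H\Big)\frac1t .
\]
In Lemma~\ref{lem:sandwich} with $\rho_t=\kappa/t$, backward induction then gives $\Delta_h^t\le\frac\kappa t\sum_{k=0}^{H-h}(1+1/H)^k\le eH\kappa/t$. Hence $\negap(\hmu^T,\hnu^T)\le4eH^2\kappa/T$.

(b) By (a) we may assume $\eta>1/(8H)$. Then both $\reg_h^t$ and $\negap(\hmu^T,\hnu^T)$ are at most $H\le8^5\eta^5H^6$.
\end{proof}

\end{document}
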